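# Minimal estimation errors for functionals of random discrete measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** A probability measure is replaced by a random measure with $n$ atoms and arbitrary real weights, chosen independently of the functional to be estimated. Importance sampling with linear control variates gives an integration error of order $\sigma_n/\sqrt n$, where $\sigma_n$ is a weighted Kolmogorov width of the class of integrands. We prove that, up to absolute constant factors in the error and in $n$, no such random measure does better in three cases: vector-valued Lipschitz maps on any compact metric space, the energy ball of any reversible Markov process, and scalar Lipschitz functions under any log-concave density on Euclidean space. The first two bounds extend to adaptive algorithms. The first also determines the minimal bias for smooth functions of Lipschitz moments. For scalar $\alpha$-Hölder functions, the same law holds on all compact metric probability spaces, with constants depending only on $\alpha$, if and only if $\alpha<1/2$.

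**Keywords and phrases:** Non-linear functionals, measure-valued random variables, Kolmogorov widths, lower bounds for Monte Carlo methods.

---

## 1 Introduction

An example shows where the problem comes from. Let $(D,\rho)$ be a compact metric space, and suppose that an evolution equation for measures on $D$ is solved by a particle method. The first step replaces the initial distribution $\mu$ by a random measure

$$\xi_n=\sum_{i=1}^n w_i\,\delta_{\zeta_i}.\tag{1}$$

Write $\nu\Phi$ for $\int\Phi\,d\nu$. Suppose the equation is linear and we want a smooth function of several integrals of its solution. This quantity depends on the initial measure through a functional

$$F(\nu)=G(\nu\Phi),\qquad \Phi:D\to\mathbb R^m.\tag{2}$$

For unbiased $\xi_n$, the bias $m_0(F)=\mathbf EF(\xi_n)-F(\mu)$ is controlled by the vector integration error $\mathbf E|\xi_n\Phi-\mu\Phi|^2$. The linear part of the deviation $F(\xi_n)-F(\mu)$ is the integration error of the scalar function $\langle\nabla G(\mu\Phi),\Phi\rangle$.

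Golyandina and Nekrutkin (2000) proved that stratification reduces the bias and the mean square error of smooth functionals from $O(1/n)$ to $o(1/n)$ on a general compact space. They obtain finer rates only in examples, and attribute this to the absence of a linear structure on $D$. Their last example suggests that other dependent samples may beat stratification. This leads to our question. How small can the errors be made, on a given space, by an arbitrary choice of (1)?

One way to reduce the error is to subtract a combination of $n$ fixed control variates and to integrate the remainder by importance sampling. Let $\sigma_n$ be the smallest possible worst-case size of this remainder. Let $e_n$ be the smallest worst-case root mean square error over all measures (1). Exact definitions are in Section 2. We say that the *width law* holds if

$$\frac{\sigma_{8n}}{C\sqrt n}\le e_n,\qquad e_{Cn}\le \frac{C\sigma_n}{\sqrt n}\qquad (n\ge1).\tag{3}$$

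The second inequality is true for every class. It follows from known results on randomized approximation (Krieg (2019), Dolbeault and Cohen (2022)). Our subject is the first inequality.

The standard lower bound, due to Bakhvalov (1959), uses functions with disjoint supports; see also Novak (1988). Creutzig, Dereich, Müller-Gronbach and Ritter (2009) used it to bound the error for Lipschitz functions under general measures in terms of quantization numbers. Their upper and lower bounds need not match. Example 1 below shows that disjoint supports can miss the true error by an unbounded factor. The closest predecessor of our argument is the Schur product method of Vybíral (2020) and Hinrichs, Krieg, Novak and Vybíral (2021, 2022). It gives lower bounds for deterministic quadrature in Hilbert spaces whose kernels are squares or sums of squares. Here we start from an arbitrary family of functions that is hard to approximate and construct a suitable square from it.

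Section 3 proves (3), with absolute constants, for every class of vector-valued maps that is closed under mixtures and contractions (Theorem 3.1). Nothing is assumed about dimension, doubling or the decay of $\sigma_n$. Corollary 3.1 treats functionals (2) with $1$-Lipschitz $\Phi$ and $\nabla G$. On every compact metric space their minimal bias is of order $\sigma_n^2/n$, up to a constant factor in $n$. Corollary 3.2 treats the energy ball of any reversible Markov process. In both cases the lower bound for integration covers adaptive non-linear algorithms.

Section 4 concerns real functions with $|f(x)-f(y)|\le\rho(x,y)^\alpha$. Here there is a sharp threshold. For $\alpha<1/2$ the width law holds on every compact metric probability space (Theorem 4.1). For each $\alpha\in[1/2,1]$ it fails: on suitable spaces, Latin hypercube sampling yields an error smaller than $\sigma_n/\sqrt n$ by an arbitrarily large factor (Theorem 4.2). For log-concave densities on Euclidean space the law nevertheless holds at $\alpha=1$, with constants independent of the dimension. The section ends with two examples. The second shows that on the $d$-dimensional Euclidean torus, for large $n$, stratification misses the minimal bias by a factor of at least a constant times $d$.

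Two restrictions apply. Theorem 4.1 concerns measures (1) and makes no claim about adaptive algorithms. Also, our lower bounds cover equal weights, but the upper bound in (3) uses unequal, possibly negative, weights. Equal weights cannot suffice in general, as a two-point space with irrational masses shows.

---

## 2 Rules and widths

Let $(D,\mathcal B,\mu)$ be a standard Borel probability space. A *class* $\mathcal F$ is a set of square integrable Borel maps $\Phi:D\to\mathbb R^m$, where $m$ may depend on $\Phi$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**Definition 2.1** A *rule with $n$ nodes* is a random measure (1) with real weights, whose law does not depend on the integrand. Put

$$e_n(\mathcal F)=\inf_{\xi_n}\sup_{\Phi\in\mathcal F}\big(\mathbf E|\xi_n\Phi-\mu\Phi|^2\big)^{1/2}.$$

Let $e_n^{\rm ad}(\mathcal F)\le e_n(\mathcal F)$ be the same infimum over all measurable randomized algorithms that use at most $n$ adaptively chosen values of $\Phi$. Finally, put

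$$\sigma_n(\mathcal F)=\inf_{p,V}\ \sup_{\Phi\in\mathcal F}\ \inf_{v\in V^m}\Big(\int\frac{|\Phi-v|^2}{p}\,d\mu\Big)^{1/2},$$

where $p>0$, $\int p\,d\mu=1$, and $V\subset L^1(\mu)$ is a linear space of dimension at most $n$.

**Lemma 2.1** *For any such $p$ and $V$ there is an unbiased rule $\xi$ with at most $Cn$ nodes such that*

$$\mathbf E(\xi f-\mu f)^2\le\frac Cn\inf_{v\in V}\int\frac{(f-v)^2}{p}\,d\mu,\qquad f\in L^2(\mu).$$

*In particular, the second inequality in (3) holds for every class.*

*Proof.* We use the following theorem of Dolbeault and Cohen (2022). For any $n$-dimensional subspace of an $L^2$ space there is a random weighted least squares approximation $\widetilde u$ in this subspace, linear in at most $Cn$ values of $u$, such that $\mathbf E\|u-\widetilde u\|^2$ is at most $C$ times the squared distance from $u$ to the subspace.

Replacing $p$ by $(1+p)/2$, we may assume $p\ge1/2$ and $V\subset L^2(\mu/p)$. Apply the theorem in $L^2(\mu/p)$. Take further independent points $\zeta_1,\dots,\zeta_n$ with law $p\mu$, and set

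$$\xi f=\mu\widetilde f+\frac1n\sum_{i=1}^n\frac{(f-\widetilde f)(\zeta_i)}{p(\zeta_i)}.$$

Given $\widetilde f$, this has mean $\mu f$ and variance at most $n^{-1}\int(f-\widetilde f)^2p^{-1}d\mu$. ■

A *mixture* of $\Phi_1,\dots,\Phi_k$ is the map $(\sqrt{\pi_1}\Phi_1,\dots,\sqrt{\pi_k}\Phi_k)$, where $\pi$ is a probability vector. For a single map define

$$a_N(\Phi)=\min_{U\subset\mathbb R^m,\ \dim U\le N}\int\operatorname{dist}(\Phi(x),U)\,\mu(dx).$$

**Lemma 2.2** *Let $\delta$ be the supremum of $a_N(\Phi)$ over all mixtures of members of $\mathcal F$. Then $\frac14\sigma_{4N}(\mathcal F)\le\delta\le\sigma_N(\mathcal F)$.*

*Proof.* A map whose coordinates lie in $V$ takes its values in a subspace of dimension at most $\dim V$. The Cauchy–Schwarz inequality therefore gives $\delta\le\sigma_N$.

For the other inequality assume $\delta<\infty$. We use the minimax theorem of Fan (1953): infimum and supremum of a convex-concave function may be exchanged if one variable ranges over a compact convex set and the function is appropriately semicontinuous in it.

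For a positive operator $K$ of finite rank let

$$R(K)=\inf\{\operatorname{tr}(BKB):\ 0\le B\le I,\ \operatorname{tr}(I-B)\le N\}.$$

Compressing $B$ to the range of $K$ increases neither trace. Hence $R(K)$ depends only on the non-zero eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $K$. At most $2N$ eigenvalues of $B$ are below $1/2$, so

$$\sum_{j>2N}\lambda_j(K)\le4R(K).\tag{4}$$

Consider functions $p\ge1/2$ with $\int p\,d\mu\le1$. The matrix $\int\Phi\Phi^{T}p^{-1}d\mu$ has the same non-zero eigenvalues as the operator

$$K_{p,\Phi}=\sum_i(\Phi^i/\sqrt p)\otimes(\Phi^i/\sqrt p)$$

on $L^2(\mu)$. Denote the common value of $R$ by $R(p,\Phi)$. The matrix form gives $R(p,\Phi)=\min_B\int|B\Phi|^2p^{-1}d\mu$. This is convex in $p$, because $|y|^2/p$ is jointly convex. The operator form shows that $R(p,\Phi)$ is concave and upper semicontinuous in the weights of a mixture.

Given a mixture $\Phi$, let $B$ project onto the orthogonal complement of an optimal subspace $U$. Take $p=\frac12(1+|B\Phi|/a_N(\Phi))$, or $p=1$ if $a_N(\Phi)=0$. Then $R(p,\Phi)\le2\delta^2$.

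Choose a sequence $\Phi_1,\Phi_2,\dots$ that is $L^2$-dense in $\mathcal F$. By the minimax theorem there are $p_k$ with $R(p_k,\Phi)\le2\delta^2+1/k$ for all mixtures of $\Phi_1,\dots,\Phi_k$. By Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Let $p$ be such a limit for $(p_k)$. Fatou's lemma gives $\int p\,d\mu\le1$. Convexity, dominated convergence and density give $R(p,\Phi)\le2\delta^2$ for every mixture.

By (4), every mixture now satisfies

$$\min_A\operatorname{tr}\big((I-A)K_{p,\Phi}\big)\le8\delta^2,$$

where $0\le A\le I$ and $\operatorname{tr}A\le2N$. This set of operators is convex and compact in the weak operator topology. A second use of the minimax theorem gives one $A$ that works for all $\Phi$.

Let $V'$ be spanned by the eigenvectors of $A$ with eigenvalues at least $1/2$. Then $\dim V'\le4N$, and $2(I-A)$ dominates the projection onto $V'^\perp$. Take $V=\sqrt p\,V'$ and increase $p$ to a probability density. This gives $\sigma_{4N}^2\le16\delta^2$. ■

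---

## 3 General results

All our lower bounds rest on two lemmas. Let $s\ge0$ be integrable, and let $g$ map $D$ into a separable Hilbert space, with $|g|\le Cs$. Quotients by $s$ are set to zero where $s=0$. Define

$$\operatorname{tail}_n(g)=\inf_{\dim U\le n}\int\frac{\operatorname{dist}^2(g(x),U)}{s(x)}\,\mu(dx).$$

This is the sum of all but the $n$ largest eigenvalues of $\int g\otimes g/s\,d\mu$. The non-zero eigenvalues of that operator are those of the integral operator on $L^2(\mu)$ with kernel

$$\langle g(x),g(y)\rangle/\sqrt{s(x)s(y)}.\tag{5}$$

The first lemma is a form of the rank argument behind the Schur product method cited in the Introduction.

**Lemma 3.1** *Put $\Psi=g\otimes g/s$ and $h=|g|^2/s$. For every signed measure $Q$ with at most $n$ atoms,*

$$|Qh-\mu h|+\sqrt n\,\|Q\Psi-\mu\Psi\|_{\rm HS}\ge\operatorname{tail}_n(g).$$

*Proof.* Let $P$ project onto the span of the values of $g$ at the atoms. Then $Qh=\operatorname{tr}(P\,Q\Psi)$, and therefore

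$$\int\frac{|(I-P)g|^2}{s}\,d\mu=\mu h-\operatorname{tr}(P\,\mu\Psi)=(\mu h-Qh)+\operatorname{tr}\big(P(Q\Psi-\mu\Psi)\big).$$

It remains to use $\|P\|_{\rm HS}\le\sqrt n$. ■

The second lemma produces a map with a large tail. It is a variant of the isotropic positions of Lewis (1978) and Forster (2002). The difference is that the linear map must be a contraction, and it alters at most $N$ directions.

**Lemma 3.2** *Suppose $a_N(\Phi)>0$. There is a matrix $B$ with $\|B\|\le1$ such that $r=B\Phi$, $s=|r|$ and $S=\int s\,d\mu$ satisfy*

$$S\ge a_N(\Phi),\qquad M:=\int\frac{rr^T}{s}\,d\mu\le\frac SN\,I.\tag{6}$$

*In particular, $\operatorname{tail}_n(r)\ge S/2$ when $N=2n$.*

*Proof.* Over symmetric matrices $0<A\le I$, minimize

$$J(A)=\log\int\langle A\Phi,\Phi\rangle^{1/2}d\mu-\frac1{2N}\log\det A.$$

Let $b_1\le\dots\le b_m\le1$ be the eigenvalues of $B=A^{1/2}$. The integral is at least $b_{N+1}a_N(\Phi)$. Hence

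$$J(A)\ge\log a_N(\Phi)+\log b_{N+1}-\frac1N\sum_{j\le N+1}\log b_j\ge\log a_N(\Phi)-\frac1N\log b_1 .$$

Thus $J\to\infty$ as $b_1\to0$, and a minimizer $A$ exists.

If $B(I+\varepsilon H)B$ is admissible for small $\varepsilon>0$, differentiation gives

$$\operatorname{tr}(HM)/S\ge\operatorname{tr}H/N.$$

Every $H=-vv^T$ is allowed, and this proves the bound on $M$. We may also take for $H$ the projection $P$ onto the eigenvectors of $A$ with eigenvalues below $1$. Since $\operatorname{tr}M=S$, this gives $\operatorname{rank}P\le N$. Finally $|B\Phi|\ge|(I-P)\Phi|$, so $S\ge a_N(\Phi)$. ■

Call a class *stable* if it is closed under mixtures and under composition with $1$-Lipschitz maps between Euclidean spaces that fix the origin.

**Theorem 3.1** *Let $\mathcal F$ be stable.*

1. *For every $n$,*
$$e_n(\mathcal F)\ge\frac{\sigma_{8n}(\mathcal F)}{16\sqrt n}.$$

2. *Let $\mathcal F_0\subset\mathcal F$. Suppose that for each $\Psi\in\mathcal F$ with values in $\mathbb R^m$ there is $k$ such that $\Gamma\Psi/(2\sqrt k)\in\mathcal F_0$ with probability at least $3/4$, where $\Gamma$ is a standard Gaussian $k\times m$ matrix. Then $e_n^{\rm ad}(\mathcal F_0)\ge c\,\sigma_{8n}(\mathcal F)/\sqrt n$.*

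*Proof.* 1. Take $\Phi\in\mathcal F$ with $a_{2n}(\Phi)>0$, and apply Lemma 3.2 with $N=2n$. The map $y\mapsto(yy^T/|y|,|y|)$ is $\sqrt2$-Lipschitz. Indeed, split a direction $v$ into parts parallel and orthogonal to $y$. The squared norm of the derivative in this direction is

$$(|v_\parallel|^2+2|v_\perp|^2)+|v_\parallel|^2=2|v|^2.$$

Hence $\Psi=2^{-1/2}(rr^T/s,\,s)$ belongs to $\mathcal F$. By Lemma 3.1 and the Cauchy–Schwarz inequality, every $Q$ with $n$ atoms satisfies

$$|Q\Psi-\mu\Psi|\ge\frac{S/2}{\sqrt{2(n+1)}}\ge\varepsilon:=\frac{a_{2n}(\Phi)}{4\sqrt n}.\tag{7}$$

Take the supremum over $\Phi$ and use Lemma 2.2.

2. We use the standard Gaussian averaging argument. Apply the algorithm to $\Gamma\Psi/(2\sqrt k)$, with $\Psi$ as in (7). Condition on its internal randomness and, one after another, on its $n$ observations. The restriction of $\Gamma$ to the orthogonal complement of $\operatorname{span}\{\Psi(\zeta_i)\}$ remains standard Gaussian. By (7), the distance from $\mu\Psi$ to this span is at least $\varepsilon$.

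The integral is therefore conditionally Gaussian, with independent coordinates of a common variance at least $\varepsilon^2/(4k)$. A standard Gaussian vector in $\mathbb R^k$ lies outside any fixed ball of radius $\sqrt k/2$ with probability above $0.6$. So with probability at least $0.35$ the input belongs to $\mathcal F_0$ and the error is at least $\varepsilon/4$. Lemma 2.2 completes the proof. ■

Let $(D,\rho)$ be compact, and let $\mathcal L$ be the class of all $1$-Lipschitz maps from $D$ into Euclidean spaces. Denote by

$$b_n=\inf_{\xi_n}\sup_F|m_0(F)|$$

the minimal bias over functionals (2) with $\Phi\in\mathcal L$ and with $1$-Lipschitz $\nabla G$.

**Corollary 3.1** *For every compact metric probability space,*

$$b_n\ge\frac{\sigma_{8n}^2(\mathcal L)}{512\,n},\qquad b_{Cn}\le\frac{C\sigma_n^2(\mathcal L)}{n},\qquad e_n^{\rm ad}(\mathcal L)\ge\frac{c\,\sigma_{8n}(\mathcal L)}{\sqrt n}.$$

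*Proof.* The class $\mathcal L$ is stable. The choice $G(y)=\frac12|y-\mu\Phi|^2$ gives $b_n\ge\frac12e_n^2(\mathcal L)$. For an unbiased rule, Taylor's formula gives $|m_0(F)|\le\frac12\mathbf E|\xi\Phi-\mu\Phi|^2$, and Lemma 2.1 applies. Finally, $\|\Gamma\|/\sqrt k\to1$ as $k\to\infty$, so the second part of Theorem 3.1 applies with $\mathcal F_0=\mathcal L$. ■

Next let $X_\tau$ be a stationary reversible Markov process with $X_0\sim\mu$. Its energy is

$$\mathcal E(\Phi)=\lim_{\tau\downarrow0}\frac1{2\tau}\,\mathbf E|\Phi(X_\tau)-\Phi(X_0)|^2 .$$

Let $\mathcal W$ be the class of real square integrable Borel functions with $\mathcal E(f)\le1$.

**Corollary 3.2** *For every such process, $e_n^{\rm ad}(\mathcal W)\ge c\,\sigma_{8n}(\mathcal W)/\sqrt n$. In particular, (3) holds with an absolute constant.*

*Proof.* The class of vector-valued maps with $\mathcal E(\Phi)\le1$ is stable and contains $\mathcal W$. For $k=1$ we have $\mathbf E\,\mathcal E(\Gamma\Psi/2)\le1/4$. Markov's inequality verifies the hypothesis of Theorem 3.1. ■

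---

## 4 Scalar Hölder classes

For $0<\alpha\le1$, let $[f]$ be the $\alpha$-Hölder seminorm. Let $\mathcal H_\alpha$ be the class of real functions with $[f]\le1$. The mixtures of its members need not form a stable class, because sums of many Hölder functions can have large seminorms.

We shall use the regularization $f^\delta(x)=\inf_y\{f(y)+\delta^{\alpha-1}\rho(x,y)\}$. Since $\rho^\alpha\le\delta^\alpha+\delta^{\alpha-1}\rho$, every $f\in\mathcal H_\alpha$ satisfies

$$0\le f-f^\delta\le\delta^\alpha,\qquad \operatorname{Lip}f^\delta\le\delta^{\alpha-1}.\tag{8}$$

### 4.1 Cases where the width law holds

**Lemma 4.1** *Let $s\in\mathcal H_\alpha$ be non-negative. Let $g$ be a complex random function on a probability space $\Omega$, with $|g|\le As$ and $\mathbf E[g]^2\le A^2$. Regard $g$ as a map into $L^2(\Omega)$. Then*

$$e_n(\mathcal H_\alpha)\ge\frac{\operatorname{tail}_n(g)}{8A^2\sqrt n}.$$

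*Proof.* Let $g'$ be an independent copy of $g$, and put $f=g\overline{g'}/s$ and $h=\mathbf E|g|^2/s$. For $s(x)\ge s(y)$, pass from $f(x)$ to $f(y)$ by changing first $g$, then $g'$, then $s$. This gives $[f]\le A[g]+A[g']+A^2$. Hence $\mathbf E[f]^2\le9A^4$, and similarly $[h]\le3A^2$.

In Lemma 3.1 we have $\|Q\Psi-\mu\Psi\|_{\rm HS}^2=\mathbf E|Qf-\mu f|^2$. Apply that lemma to each realization of a rule with worst-case error $e$, and take the $L^2$ norm. Treating the real and imaginary parts of $f$ separately, we obtain $\operatorname{tail}_n(g)\le3A^2(1+\sqrt{2n})\,e$. ■

**Theorem 4.1**

1. *Let $0<\alpha<1/2$. There is $c_\alpha>0$ such that, for every compact metric probability space and every $n$,*
$$e_n(\mathcal H_\alpha)\ge c_\alpha\,\sigma_{8n}(\mathcal H_\alpha)/\sqrt n .$$

2. *If $D=\mathbb R^d$ with the Euclidean metric and $\mu$ has a log-concave density, the same holds for $\alpha=1$ with an absolute constant.*

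*Proof.* Let $\Phi$ be a mixture of members of $\mathcal H_\alpha$ with $a_{2n}(\Phi)>0$. Take $r,s,S$ from Lemma 3.2 with $N=2n$. Then $s\in\mathcal H_\alpha$. By Lemmas 2.2 and 4.1, it is enough to construct $g$ with $A\le C$ and $\operatorname{tail}_n(g)\ge cS$.

Below, $t$ runs over the integer powers of $2$. Let $\chi$ vanish outside $[1/2,2]$, equal $1$ at $1$, and be linear on $[1/2,1]$ and on $[1,2]$. Put $\chi_t=\chi(s/t)$. Where $s>0$, we have $\sum_t\chi_t=1$ and $\sum_tt\chi_t=s$, with at most two non-zero terms.

1. In this part constants may depend on $\alpha$. View $\Phi$ as a random function $f\in\mathcal H_\alpha$ with finitely many possible values, so that $\mathbb R^m$ is the $L^2$ space of its law. Write $\Delta$ for the increment between two points $x,y$.

Fix $t$, put $\delta_j=(2^jt)^{1/\alpha}$, and define

$$f_0=f-f^{\delta_0},\qquad f_j=f^{\delta_{j-1}}-f^{\delta_j}\ \ (j\ge1),\qquad\varphi_j=\arcsin\frac{f_j}{2^{j+1}t}.$$

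By (8), $|f_j|\le2^jt$ and $\Delta f=\sum_j\Delta f_j$. Moreover $|\Delta\varphi_j|\le C2^{-j/\alpha}\rho(x,y)/t^{1/\alpha}$ for $j\ge1$. For all $j\ge0$ it follows that

$$|\Delta\varphi_j|\le C2^{-j/\alpha}\rho(x,y)^\alpha/t\qquad\text{if }\rho(x,y)^\alpha\le t.\tag{9}$$

Choose $\gamma$ with

$$2<\gamma<1/\alpha.$$

This is the only place where $\alpha<1/2$ is used. Take independent Poisson variables $N_j$ with means $2^{\gamma j}$, independent random signs $\epsilon_{jl}$, and independent copies of $f$ giving functions $\varphi_{jl}$. Use the same variables for every $t$. Take also independent uniform angles $\vartheta_t$, fix $x_0\in D$, and set

$$u_t(x)=\exp\Big(i\vartheta_t+i\sum_{j\ge0}\sum_{l\le N_j}\epsilon_{jl}\big(\varphi_{jl}(x)-\varphi_{jl}(x_0)\big)\Big),\qquad g=\sum_tt\chi_tu_t .$$

Since $\gamma<1/\alpha$, the variable $L=\sum_jN_j2^{-j/\alpha}$ has a finite second moment. Thus the series in the exponent converges almost surely. By (9) and $|u_t|=1$, we have $[u_t]\le C(1+L)/t$. At most four terms of $g$ are non-zero at a given pair of points. Hence $|g|\le s$ and $\mathbf E[g]^2\le C$.

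It remains to bound the tail. The Poisson formula gives

$$\mathbf E\,u_t(x)\overline{u_t(y)}=\exp\Big(-\sum_j2^{\gamma j}\,\mathbf E(1-\cos\Delta\varphi_j)\Big)=e^{-|\Delta\Theta|^2/2},$$

where $\Theta(x)=\big(2^{\gamma j/2}(e^{i\varphi_j(x)}-e^{i\varphi_j(x_0)})\big)_{j\ge0}$ is regarded as an element of a real Hilbert space. Also

$$\Delta f=t\sum_j2^{j+1-\gamma j/2}\operatorname{Im}\Delta\Theta_j .$$

Since $\gamma>2$, the number $C_1^2=\sum_j4^{j+1}2^{-\gamma j}$ is finite. Therefore $\Delta r/(C_1t)=T\Delta\Theta$ for a linear contraction $T$. Split $|\Delta\Theta|^2$ into $|T\Delta\Theta|^2+|(I-T^*T)^{1/2}\Delta\Theta|^2$. Then

$$\mathbf E\,u_t(x)\overline{u_t(y)}=E_t(x)E_t(y)\exp\Big(\frac{\langle r(x),r(y)\rangle}{C_1^2t^2}\Big)\kappa_t(x,y).$$

Here $E_t=\exp(-s^2/(2C_1^2t^2))$, and $\kappa_t$ is a Gaussian kernel, hence positive definite with unit diagonal.

Expand the middle exponential. Every term is a positive definite kernel, and we keep only the linear one. The angles $\vartheta_t$ make different $u_t$ uncorrelated. So the covariance of $g$ dominates, in the positive definite order, the kernel $\langle r(x),r(y)\rangle\kappa(x,y)$, where

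$$\kappa(x,y)=C_1^{-2}\sum_t\chi_t(x)E_t(x)\,\chi_t(y)E_t(y)\,\kappa_t(x,y).$$

Write $\kappa(x,y)=\langle k(x),k(y)\rangle$. We have $|k|^2\ge c$ where $s>0$. By the eigenvalue description (5) and the definition of the tail,

$$\operatorname{tail}_n(g)\ge\operatorname{tail}_n(r\otimes k)\ge c\operatorname{tail}_n(r\otimes\widehat k),\qquad\widehat k=k/|k|.$$

The operator (5) for $r\otimes\widehat k$ has trace $S$. Its norm is at most $S/(2n)$, since (6) gives, for every $\phi\in L^2(\mu)$,

$$\sum_l\Big|\int\phi\,\widehat k_l\,\frac r{\sqrt s}\,d\mu\Big|^2\le\frac S{2n}\sum_l\int|\phi\,\widehat k_l|^2d\mu\le\frac S{2n}\|\phi\|_2^2 .$$

Thus $\operatorname{tail}_n(g)\ge cS/2$.

2. We smooth with a diffusion semigroup, as Milman (2009) does in comparing Lipschitz concentration with the spectral gap. The reversible diffusion semigroup $P_\tau$ of a log-concave measure satisfies

$$\|u-P_\tau u\|_2^2\le\tau\int|\nabla u|^2d\mu,\qquad\operatorname{Lip}(P_\tau u)\le\|u\|_\infty/\sqrt{2\tau}.\tag{10}$$

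The first inequality follows from the spectral theorem. For the second see Bakry and Ledoux (1996) and, without smoothness assumptions, Ambrosio, Gigli and Savaré (2014). We extend $P_\tau u$ beyond the convex support of $\mu$ by nearest point projection.

Let $Z=\langle\Gamma,r\rangle$ with a standard Gaussian vector $\Gamma$. Then $\mathbf EZ^2=s^2$ and $\operatorname{tail}_n(Z)\ge S/2$. Also $\mathbf E|\nabla Z|^2\le1$ almost everywhere, because $\Phi$ is a mixture of $1$-Lipschitz functions.

Let $Z_t$ be $Z$ truncated to $[-Kt,Kt]$, and put $u_t=\chi_tZ_t$. Then

$$\mathbf E\int|\nabla u_t|^2d\mu\le25\,\mu(t/2\le s\le2t).$$

Fix a Lipschitz function $0\le\widetilde\chi\le1$ that equals $1$ on $[1/2,2]$ and vanishes outside $[1/4,4]$. Set

$$g=\sum_t\widetilde\chi(s/t)\,P_{\varepsilon t^2}u_t,\qquad0<\varepsilon<1.$$

By (10), $|g|\le CKs$ and $\operatorname{Lip}g\le CK/\sqrt\varepsilon$. Furthermore

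$$g-Z=\sum_t\widetilde\chi(s/t)(P_{\varepsilon t^2}u_t-u_t)+\sum_t\chi_t(Z_t-Z).$$

With a standard normal variable $z$, this and (10) give

$$\int\frac{\mathbf E|g-Z|^2}{s}\,d\mu\le C\big(\varepsilon+\mathbf E\,z^21_{\{|z|>K/2\}}\big)S.$$

Absolute choices of $\varepsilon$ and $K$ make the right-hand side at most $S/8$. The triangle inequality then gives $\operatorname{tail}_n(g)\ge S/8$. ■

### 4.2 Failure of the width law for $\alpha\ge1/2$

The counterexample has very many coordinates, driven by a Gaussian vector of much smaller dimension. Each coordinate is occasionally corrupted by independent noise. This noise makes the width large. However, a Hölder function cannot tell which coordinates were corrupted. It is then nearly additive in the noise, and Latin hypercube sampling removes the additive part (compare Stein (1987)).

Products of circles $\mathbb T=\mathbb R/\mathbb Z$ carry the maximum metric. Let $|k|_0$ be the number of non-zero entries of a frequency $k$.

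**Lemma 4.2** *Let $H$ be a real $1$-Lipschitz function on $\mathbb T^J$, with $J$ finite and $|H|\le a$. For $0<\theta\le a$,*

$$\sum_k|\widehat H(k)|^2\min\{1,\theta^2|k|_0^2\}\le C\theta^2\big(1+\log(a/\theta)\big)^2 .$$

*Proof.* We have $(u-v)^2\le2\big|u|u|-v|v|\big|$. So the variance of a Lipschitz function $h$ on the circle is at most $2\int|h||h'|$. Summing over the coordinates of $\mathbb T^J$ gives

$$\sum_k|k|_0|\widehat h(k)|^2\le2\int|h|\sum_i|\partial_ih|\le2\|h\|_2\operatorname{Lip}h.\tag{11}$$

Let $T_t$ multiply Fourier coefficients by $e^{-t|k|_0}$. It is convolution with a probability measure, so $h_t=H-T_tH$ is $2$-Lipschitz. For $y\ge0$,

$$4(1-e^{-y})^2-(1-e^{-2y})^2\le4y(1-e^{-y})^2 .$$

Together with (11), this yields $4\|h_t\|_2^2-\|h_{2t}\|_2^2\le16t\|h_t\|_2$. Thus $A(t)=\|h_t\|_2/t$ satisfies $A(t)^2-A(2t)^2\le4A(t)$, whence $A(t)\le A(2t)+4$. Also $A(t)\le1$ for $t\ge a$. Therefore $A(\theta)\le1+4\lceil\log_2(a/\theta)\rceil$, which implies the claim. ■

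We now define the space. Fix $\theta=2^{-j_0}$ with $j_0\ge1$. For large $d$ put $q=\lfloor\exp(d^{1/4})\rfloor$. Choose unit vectors $v_1,\dots,v_q\in\mathbb R^d$ with $|\langle v_i,v_l\rangle|\le d^{-1/3}$ for $i\ne l$. Independent uniform vectors have this property with probability tending to one.

Let $X$ be standard Gaussian in $\mathbb R^d$, and let $U_1,\dots,U_q$ be independent uniform variables on $[0,1]$, independent of $X$. With $\psi$ the standard normal distribution function, put

$$Z_i=\min\{U_i/\theta,1\},\qquad Y_i=\psi(\langle v_i,X\rangle)+Z_i\pmod1.\tag{12}$$

As an element of $\mathbb T$, the variable $Z_i$ is uniform with probability $\theta$ and zero otherwise. Take $D=\mathbb T^q$, and let $\mu$ be the law of $Y$. Let $\mathcal A$ be the closed linear span in $L^2$ of the functions of the pairs $(X,U_i)$.

**Lemma 4.3** *If $d\ge d_0(\theta)$, then every $1$-Lipschitz $f$ on $D$ with $|f|\le a$, $\theta\le a\le1$, satisfies*

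$$\operatorname{dist}(f(Y),\mathcal A)\le C\theta\big(1+\log(a/\theta)\big).$$

*Proof.* We first show that few of the $U_i$ matter. This step follows the hypercontractive argument of Friedgut (1998); see Austin (2016) for Lipschitz functions on products.

Write $U_i=\psi(W_i)$ with standard Gaussian $W_i$, and $G(X,W)=f(Y)$. Let $\partial_i$ be the derivative in $W_i$. Then $|\nabla_XG|\le1$ and $\sum_i|\partial_iG|\le1/\theta$. For the Ornstein–Uhlenbeck semigroup in all variables and $\tau=\theta^4/2$, we get $\|G-P_\tau G\|_2\le\theta$.

Put $J=\{i:\|\partial_iG\|_1>\eta\}$, so that $|J|\le1/(\theta\eta)$. Gaussian hypercontractivity states that $\|P_\tau u\|_2\le\|u\|_\beta$ with $\beta=1+e^{-2\tau}<2$. Together with the Gaussian Poincaré inequality it gives

$$\big\|P_\tau G-\mathbf E(P_\tau G\mid X,W_J)\big\|_2^2\le\sum_{i\notin J}\|\partial_iG\|_\beta^2\le\theta^{-2}\eta^{2/\beta-1}.$$

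Choose $\eta=\eta(\theta)$ so that this is at most $\theta^2$. Then $G$ is within $2\theta$ of $\mathbf E(G\mid X,W_J)$, and $|J|$ is bounded in terms of $\theta$ alone.

Orthonormalize the vectors $v_i$, $i\in J$, to obtain vectors $e_i$. As $d\to\infty$, uniformly in $J$, we have $|e_i-v_i|\to0$ and $\max_{l\notin J}|\langle v_l,e_i\rangle|\to0$. Let $X'$ be the component of $X$ orthogonal to all $e_i$. Define $Y'$ by (12), with $\langle e_i,X\rangle$ in place of $\langle v_i,X\rangle$ for $i\in J$, and with $\langle v_l,X'\rangle$ in place of $\langle v_l,X\rangle$ for $l\notin J$. Then $\|\rho(Y,Y')\|_2\le\theta$ for large $d$. Hence $G$ is within $3\theta$ of

$$\mathbf E\big(f(Y')\mid X,W_J\big)=H_{X'}(\Xi+Z_J).$$

Here $\Xi=(\psi(\langle e_i,X\rangle))_{i\in J}$ is uniform on $\mathbb T^J$ and independent of $(X',Z_J)$. Each $H_{X'}$ is $1$-Lipschitz and bounded by $a$.

Expand $H_{X'}$ in a Fourier series. For $k_i\ne0$, the variable $e^{2\pi ik_iZ_i}$ is the sum of $1-\theta$ and a centred variable of variance $\theta'=1-(1-\theta)^2$. In the product over $i$, discard the terms with two or more centred factors. Their total squared norm is the probability that a binomial variable with parameters $|k|_0$ and $\theta'$ is at least $2$. This is at most $\min\{1,2\theta^2|k|_0^2\}$.

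The remaining terms give an element of $\mathcal A$. Different frequencies are orthogonal because $\Xi$ is uniform. Lemma 4.2 finishes the proof. ■

**Theorem 4.2** *Let $1/2\le\alpha\le1$. For every integer $M\ge1$ there are a compact metric probability space and an $n\ge M$ such that*

$$\sigma_{n^M}(\mathcal H_\alpha)>0,\qquad e_n(\mathcal H_\alpha)\le\frac{\sigma_{n^M}(\mathcal H_\alpha)}{M\sqrt n}.$$

*Proof.* We use the space (12), choosing first $\theta$ small and then $d$ large. Constants may depend on $\alpha$. Put $\omega=\theta^\alpha$ for $\alpha<1$, and $\omega=\theta\log(1/\theta)$ for $\alpha=1$.

*The non-additive part.* We claim that

$$\operatorname{dist}(f(Y),\mathcal A)\le C\omega,\qquad f\in\mathcal H_\alpha.\tag{13}$$

For $\alpha=1$ this is Lemma 4.3, after subtraction of a constant. For $\alpha<1$, decompose $f$ into $f-f^\theta$, the differences $f^\delta-f^{2\delta}$ for $\delta=2^j\theta<1$, and $f^1$. The first term is at most $\theta^\alpha$. By (8), each difference is $2\delta^{\alpha-1}$ times a $1$-Lipschitz function bounded by $\delta$. The last term is $1$-Lipschitz. Lemma 4.3 bounds the total distance by

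$$\theta^\alpha+C\theta^\alpha\sum_{j\ge0}2^{-j(1-\alpha)}(1+j),$$

which proves (13).

*A good rule.* Put $b=\theta^{-2}$. Let $U^{(1)},\dots,U^{(b)}$ be a Latin hypercube sample in $[0,1]^q$, independent of $X$. Define

$$\overline f=\frac1b\sum_{l=1}^bf\big(Y(X,U^{(l)})\big).$$

For any square integrable function, the variance of a Latin hypercube mean is at most $1/(b-1)$ times the variance of the function (Owen (1997)). Apply this, given $X$, to the non-additive part of $f(Y)$ and to the additive part of $(f-f^\theta)(Y)$. By (13) and (8), each contributes at most $C\omega^2/b$ on average.

There remains the additive part $G_0(X)+\sum_iG_i(X,U_i)$ of $f^\theta(Y)$. Here $\sum_i\mathbf E(\partial G_i/\partial U_i)^2\le\theta^{2\alpha-4}$. Each coordinate is independently stratified into intervals of length $1/b$. The Poincaré inequality on these intervals bounds the contribution by $b^{-3}\theta^{2\alpha-4}=\theta^{2\alpha}/b$. Altogether,

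$$\mathbf E\operatorname{Var}(\overline f\mid X)\le C\omega^2/b.$$

By (8), for each $\delta$ the function $\mathbf E(\overline f\mid X)$ is within $\delta^\alpha$ of a $\delta^{\alpha-1}$-Lipschitz function of $X$. Let $V$ be the space of polynomials in $X$ of degree at most $K$. The Hermite expansion shows that the distance from $\mathbf E(\overline f\mid X)$ to $V$ is at most $\delta^\alpha+\delta^{\alpha-1}/\sqrt K$. Choose $\delta$ and $K$, independently of $d$, to make this at most $\omega/\sqrt b$. Then $\operatorname{dist}^2(\overline f,V)\le C\omega^2/b$.

Apply Lemma 2.1, with $p=1$, on the probability space of $(X,U^{(1)},\dots,U^{(b)})$. The mean of $\overline f$ is $\mu f$, and each value of $\overline f$ is an average of $b$ values of $f$. We obtain a rule on $D$ with $n=Cb\dim V$ nodes, and

$$e_n(\mathcal H_\alpha)\le C\omega/\sqrt n.\tag{14}$$

For fixed $\theta$, the number $n$ grows polynomially in $d$.

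*A large width.* Form $q'=\lfloor\theta q/2\rfloor$ disjoint groups of $2/\theta$ coordinates. In group $l$ choose disjoint sets $S_{l0},\dots,S_{lj_0}$ with $|S_{lj}|=2^j$. For $\alpha=1/2$ put

$$f_l(y)=c\sum_{j=0}^{j_0}2^{-j/2}\cos\Big(2\pi\sum_{i\in S_{lj}}y_i\Big).$$

For $\alpha>1/2$ keep only the term $j=0$. With $c$ small, $f_l\in\mathcal H_\alpha$ in both cases. For $\alpha=1/2$ this follows from $\sum_j2^{-j/2}\min\{1,2^j\rho\}\le C\sqrt\rho$.

Given $X$, all these cosines are independent. The argument of the $j$-th one is uniform with probability $1-(1-\theta)^{2^j}\asymp2^j\theta$, and has a fixed value otherwise. So the $f_l(Y)$ are conditionally independent and uniformly bounded, with conditional variances of order

$$v=\theta\log(1/\theta)\quad(\alpha=1/2),\qquad v=\theta\quad(\alpha>1/2).$$

Let $\Phi=(f_1,\dots,f_{q'})/\sqrt{q'}$. Let $\Lambda$ be the difference of two copies of $\Phi(Y)$ that are independent given $X$. If $\Pi$ is an orthogonal projection of rank at least $q'/2$, then

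$$\mathbf E|\Pi\Lambda|^2\ge cv,\qquad\mathbf E|\Pi\Lambda|^4\le\mathbf E|\Lambda|^4\le Cv^2+C/q' .$$

For large $d$, Hölder's inequality gives $\mathbf E|\Pi\Phi(Y)|\ge\frac12\mathbf E|\Pi\Lambda|\ge c\sqrt v$. By Lemma 2.2,

$$\sigma_N(\mathcal H_\alpha)\ge c\sqrt v\qquad(N\le q'/2).\tag{15}$$

In every case $\omega/\sqrt v\to0$ as $\theta\to0$. Fix $\theta$ so small that the ratio of the bounds $C\omega$ and $c\sqrt v$ is at most $1/M$. Since $q'$ grows faster than any power of $d$, we have $n\ge M$ and $n^M\le q'/2$ for large $d$. Now (14) and (15) prove the theorem. ■

### 4.3 Examples

**Example 1. Homogeneous Markov chains.** Consider an irreducible reversible chain on a finite set, invariant under a transitive group. Let $0=\lambda_1<\lambda_2\le\dots$ be the eigenvalues of its energy, with orthonormal eigenfunctions $\phi_j$. Taking $p=1$ gives $\sigma_n(\mathcal W)\le\lambda_{n+1}^{-1/2}$.

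Conversely, suppose $2n\le|D|$, and let $N\ge2n$ be the number of eigenvalues not exceeding $\lambda_{2n}$. The map $\Phi=(\phi_1,\dots,\phi_N)/\sqrt{N\lambda_{2n}}$ is a mixture of members of $\mathcal W$. By symmetry $|\Phi|\equiv\lambda_{2n}^{-1/2}$. Since $\operatorname{dist}(\Phi,U)\ge\operatorname{dist}^2(\Phi,U)/|\Phi|$, we obtain

$$\sigma_n(\mathcal W)\ge a_n(\Phi)\ge\tfrac12\lambda_{2n}^{-1/2}.$$

Take for instance $\{0,1\}^d$, with each coordinate refreshed at unit rate. Fix $k\ge1$ and put $n=\lfloor d^{k-1/2}\rfloor$. For large $d$, all eigenvalues with index of order $n$ equal $k$. Corollary 3.2 gives

$$e_n^{\rm ad}(\mathcal W)\asymp e_n(\mathcal W)\asymp(nk)^{-1/2}$$

with absolute constants.

Bakhvalov's method cannot give this bound. Suppose that at least $n$ functions have disjoint supports and all their signed sums lie in $\mathcal W$. One of them has both energy and measure of support at most $2/n$. By the logarithmic Sobolev inequality on the cube, its integral is $O(n^{-1}(\log n)^{-1/2})$. The method yields $\sqrt n$ times the smallest integral, which is only $O((n\log n)^{-1/2})$.

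**Example 2. Lebesgue measure with an arbitrary norm.** Let $D=\mathbb R^d/\mathbb Z^d$ carry Lebesgue measure and the metric induced by any norm. Let $E$ be the ellipsoid of least volume containing the unit ball, and let $|\cdot|$ be the Euclidean norm with unit ball $E$. Then, with absolute constants and for all sufficiently large $n$,

$$b_n\asymp\frac{n^{-1-2/d}}{d\,\operatorname{vol}(E)^{2/d}}.\tag{16}$$

To see this, note that the polar ellipsoid $E^\circ$ satisfies $(\operatorname{vol}E\operatorname{vol}E^\circ)^{1/d}\asymp1/d$. So $RE^\circ$ contains a number of lattice points of order $n$ when $R\asymp d\,(n\operatorname{vol}E)^{1/d}$.

John's theorem gives vectors $u_i$, of length one in both norms, and weights $c_i>0$ with $\sum c_iu_i\otimes u_i=I$ and $\sum c_i=d$. Hence $\|\nabla\Phi\|_{\rm HS}^2\le d$ for $\Phi\in\mathcal L$. Truncating the Fourier series gives $\sigma_n(\mathcal L)\le C\sqrt d/R$.

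For the converse, form the vector of the $N\ge2n$ real orthonormal trigonometric functions with frequencies in $RE^\circ$, divided by $\sqrt N$. It has constant length one. Its Lipschitz constant is at most $(2\pi+o(1))R/\sqrt{d+2}$. As in Example 1, $\sigma_n(\mathcal L)\ge c\sqrt d/R$. Corollary 3.1 now gives (16).

For the Euclidean norm, (16) reads $b_n\asymp n^{-1-2/d}$. Compare this with any stratification $\mu=n^{-1}\sum_i\mu_i$ with independent $\zeta_i\sim\mu_i$ and equal weights. Each $\mu_i$ has density at most $n$. So two independent points with law $\mu_i$ are at distance at least $c\sqrt d\,n^{-1/d}$ with probability at least $1/2$. Take $\Phi(x)=(e^{2\pi ix_j}/2\pi)_{j\le d}$ and $G(y)=\frac12|y|^2$ in (2). Then

$$m_0(F)=\frac1{2n^2}\sum_{i=1}^n\int|\Phi-\mu_i\Phi|^2d\mu_i\ge c\,d\,n^{-1-2/d}.$$

Thus every such stratification has worst-case bias at least $cd$ times the minimum.
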